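# Limits of the robust stability certificate in Set Membership-based VRFT: a fourth-root law for the extended LMI

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Amico and Farina give stability guarantees to Virtual Reference Feedback Tuning by imposing the extended Linear Matrix Inequality (LMI) of de Oliveira, Bernussou and Geromel on a polytope of single-input single-output ARX models of order $n$. In this paper we determine how much uncertainty this certificate can accept. If the polytope is centrally symmetric and the nominal closed loop has spectral radius at most $\rho<1$, the LMI certifies at least the fraction $1/(4\kappa)$ of the small-gain margin, where
$$\kappa=\min\{n^{1/2},(n/(1-\rho))^{1/4}\}.$$
For all $n\ge2$ and all $\rho$, this is sharp up to an absolute constant, even if the controller is redesigned. Moreover, for every plant and controller, the LMI fails once the polytope contains an $\ell_1$ ball of radius $(1+o(1))(2/n)^{1/4}$ in the autoregressive coefficients, and this constant is optimal. Two examples are given. In the first, the loss relative to the exact robust stability margin is unbounded at order three. In the second, of any order $n\ge11$, long random experiments make the LMI infeasible for every inflation parameter that covers the true plant, although a plain integrator stabilizes the smallest such uncertainty set.

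## I. Introduction

Virtual Reference Feedback Tuning (VRFT) [1] fits a controller to a batch of data, but does not ensure that the closed loop is stable. D'Amico and Farina [2] add this guarantee in two steps. Set Membership (SM) identification [3] yields a polytope of models, which is inflated until it contains the plant with high probability. The extended LMI of [4] is then imposed at the vertices, with one Lyapunov matrix per vertex and a common slack matrix. The theorems in [2] describe what happens when this LMI is feasible. They do not say when it is.

The LMI of [4] is a standard way to improve on a common quadratic Lyapunov function [5]. Its link with positive realness is known [6], [7]. For a symmetric slack matrix it is Ando's characterization of the numerical radius [8]. Recently, Lee [9] has given topological obstructions to describing all robustly stabilizing gains by an LMI.

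Quantitative results are available for the common quadratic Lyapunov function. It is equivalent to the small-gain condition for norm-bounded uncertainty [10]. Its tractable relaxation for interval uncertainty has a known tightness factor [11], and it estimates the joint spectral radius within the square root of the dimension [12]. An ellipsoidal argument like that of [12] shows that, on symmetric ARX polytopes, it loses a factor $O(\sqrt n)$ of the small-gain margin. We are not aware of any better bound for the extended LMI, or of any lower bound on the growth of its loss with $n$.

In this paper we find the worst-case order of this loss. For fixed $\rho$ the slack matrix reduces it from $n^{1/2}$ to $n^{1/4}$, and no further. For $\rho\ge1-1/n$ it gives no improvement in order. We also find a ceiling on the certifiable uncertainty that holds for every plant and has an asymptotically optimal constant. The negative results concern only the stability constraint of [2], so no change of cost function, prefilter or reference model can remove them.

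Section II defines the margins and Section III gives the frequency-domain tools. Section IV proves the matching bounds, and Section V proves the ceiling. Section VI contains the examples and Section VII concludes.

**Notation.** The complex variable $z$ stands for the unit delay, $\mathbb T$ is the unit circle, and $\langle\cdot\rangle$ is the mean over $\mathbb T$. For a function $f(z)$, $\|f\|_\infty$ is its maximum modulus on $\mathbb T$, and $\|f\|_1$ is the sum of the moduli of its Taylor coefficients. The coordinate vectors are $e_j$. We write $\mathrm{He}(X)=X+X^*$ and $\|\xi\|_H^2=\xi^*H\xi$.

## II. Problem statement

We use the setting of [2], with $n\ge2$. A parameter $\theta\in\mathbb R^{2n}$ defines the model $y(k+1)=\theta^T\hat\phi(k)$, where
$$\hat\phi(k)=[y(k)\ \dots\ y(k-n+1)\ \ u(k)\ \dots\ u(k-n+1)]^T .$$
Its transfer function is $b_\theta/a_\theta$, with
$$a_\theta(z)=1-\sum_{i=1}^n\theta_iz^i,\qquad b_\theta(z)=\sum_{i=1}^n\theta_{n+i}z^i .$$
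The true plant $\theta^o$ is stable, and its output is measured with an error $|d(k)|\le\bar d$. Given $N_d$ data pairs and a large compact box $\Omega$, let
$$\lambda_{N_d}(\theta)=\max_{0\le k<N_d}|y(k+1)-\theta^T\hat\phi(k)|-\bar d,\qquad \underline\lambda=\max\{0,\min_\Omega\lambda_{N_d}\}.$$
The Feasible Parameter Set (FPS) with inflation parameter $\alpha\ge1$ is
$$\Theta(\alpha)=\{\theta\in\Omega:\lambda_{N_d}(\theta)\le\alpha\underline\lambda\}.$$

The state $x(k)$ is $\hat\phi(k)$ with the entry $u(k)$ removed. At zero reference, the two control schemes of [2] are the following.

- *Feedforward (FF):* $u=Kx$.
- *Explicit integrator (EI):* $\eta(k+1)=\eta(k)-y(k)$ and $u=Kx+g(\eta-y)$.

Let $A_\theta$ be the closed-loop matrix, of size $m\le2n$. The EI scheme realizes every law $D(z)u=-E(z)y$ with $\deg D,\deg E\le n$, $D(0)=1$ and $D(1)=0$. For such a law, $\det(I-zA_\theta)=a_\theta D+b_\theta E$.

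**Definition 1.** A controller is *certified* on a polytope $\Theta$ if there is a real matrix $G$ such that, at each vertex $\theta$, some symmetric $P_\theta$ satisfies
$$\begin{bmatrix}P_\theta&A_\theta G\\ G^TA_\theta^T&G+G^T-P_\theta\end{bmatrix}\succ0. \tag{1}$$

This is the stability condition in Theorems 1 and 2 of [2], before the change of variables. Algorithms 2 and 3 of [2] take $G$ symmetric. Their other constraints can always be met by increasing the cost. They are therefore feasible exactly when some controller is certified on the FPS with a symmetric $G$.

Fix a controller and a centre $\theta^c$, and put $A=A_{\theta^c}$. The parameter enters only the first row, so
$$A_{\theta^c+\delta}=A+e_1v_\delta^T,$$
where $v_\delta$ is real and linear in $\delta$. Define
$$\psi(z)=(I-zA)^{-1}e_1,\qquad h_\delta(z)=v_\delta^T\psi(z).$$
Then
$$\det(I-zA_{\theta^c+\delta})=\det(I-zA)\,(1-zh_\delta(z)). \tag{2}$$

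For a polytope $\Delta=-\Delta$, we attach four margins to the family $\theta^c+r\Delta$.

- $r_{\rm ex}$ is the supremum of the $r$ for which all models are stabilized.
- $r_{\rm lmi}$ is the supremum of the $r$ for which the controller is certified.
- $r_{\rm sym}$ is the same supremum with $G$ symmetric.
- $r_{\rm sg}=1/\max_{\delta\in\Delta}\|h_\delta\|_\infty$ is the small-gain margin.

All four are set to zero if $A$ is not Schur stable. By [4], $r_{\rm sym}\le r_{\rm lmi}\le r_{\rm ex}$, and by (2), $r_{\rm sg}\le r_{\rm ex}$. We compare the LMI margins with $r_{\rm sg}$. Example 1 will show that no bound in terms of $n$ alone holds relative to $r_{\rm ex}$.

## III. The certificate in the frequency domain

The first lemma is a form of the known positive-real interpretation of (1) [6]–[8].

**Lemma 1.** A matrix $G$ certifies a controller on $\Theta$ if and only if
$$H_\theta(z)=\mathrm{He}\big((I-zA_\theta)G\big)\succ0\qquad\text{for all }\theta\in\Theta,\ |z|\le1. \tag{3}$$

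*Proof.* By convexity, it suffices to consider vertices and $z\in\mathbb T$. Evaluating (1) on the vector $(\xi,-z\xi)$ gives $\xi^*H_\theta(z)\xi$, so (1) implies (3).

Conversely, by the matrix Fejér–Riesz theorem [13], a positive semidefinite trigonometric polynomial of degree one has the form $(U-zV)^*(U-zV)$ on $\mathbb T$. Apply this to $H_\theta-2\varepsilon I$ with a small $\varepsilon>0$. Then $U^*V=A_\theta G$ and $U^*U+V^*V=G+G^T-2\varepsilon I$. The real part of $[U\ V]^*[U\ V]+\varepsilon I$ is a positive definite matrix of the form (1). ∎

The second lemma allows us to build certificates from singular matrices.

**Lemma 2.** Let $A$ be Schur stable, $G_0$ real symmetric and $c>0$. Suppose that
$$\xi^*\mathrm{He}\big((I-zA_\theta)G_0\big)\xi\ge c|\xi_1|^2$$
for all $\xi\in\mathbb C^m$, all $z\in\mathbb T$ and all vertices $\theta$ of $\Theta$. Then the controller is certified on $\Theta$ with a symmetric $G$.

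*Proof.* For symmetric $G$ and $z\in\mathbb T$,
$$\mathrm{He}\big((I-zA)G\big)=(I-zA)G(I-zA)^*+G-AGA^T. \tag{4}$$
Let $G_1\succ0$ solve $G_1-AG_1A^T=I$. Wherever the quadratic form of $G_0$ vanishes we have $\xi_1=0$, and hence $\xi^*A_\theta=\xi^*A$. By (4), the form of $G_1$ is positive at such points if $\xi\neq0$. The set of triples $(\xi,z,\theta)$ with $\|\xi\|=1$ is compact, so $G_0+\varepsilon G_1$ satisfies (3) for small $\varepsilon>0$. ∎

The third lemma is the main obstruction. It says that a certificate forces the functions $h_\delta$ to factor through a Euclidean space on a disc tangent to $\mathbb T$.

**Lemma 3.** Suppose that a controller is certified on $\theta^c+r\Delta$. For $\delta\in\Delta$ and $|2z-1|\le1$, there are vectors $Y_\delta$ and $X(z)$ such that
$$r\,h_\delta(z)=Y_\delta^TX(z),\qquad\|Y_\delta\|\le1,\qquad\|X(z)\|\le4 .$$

*Proof.* By (3) at $z=0$, $G$ is invertible. Let $F=G^{-T}$. A congruence turns (3) into $\mathrm{He}(F(I-zA_\theta))\succ0$. Let $W(z)$ be this matrix at $\theta^c$, and define the real vectors
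$$f=W(1)^{-1/2}Fe_1\ne0,\qquad w_\delta=rW(1)^{-1/2}v_\delta .$$
The inequalities at $z=1$ and $\theta^c\pm r\delta$ give $\|fw_\delta^T+w_\delta f^T\|<1$. Since
$$f^T(fw_\delta^T+w_\delta f^T)w_\delta\ge\|f\|^2\|w_\delta\|^2,$$
we obtain $\|f\|\|w_\delta\|<1$.

The map $W$ is real-affine. Hence, for $|2z-1|\le1$,
$$2W(z)=W(1)+W(2z-1)\succ W(1).$$
With $\psi=\psi(z)$, it follows that
$$\|\psi\|_{W(1)}^2\le2\psi^*W(z)\psi=4\,\mathrm{Re}\,\psi^*Fe_1\le4\|f\|\,\|\psi\|_{W(1)} .$$
Take $X(z)=W(1)^{1/2}\psi(z)/\|f\|$ and $Y_\delta=\|f\|w_\delta$. ∎

## IV. The worst-case loss of margin

### A. Matching bounds

For $0\le\rho<1$, let
$$\kappa=\kappa(n,\rho)=\min\Big\{n^{1/2},\Big(\frac n{1-\rho}\Big)^{1/4}\Big\}.$$

**Theorem 1.** Consider any centre $\theta^c$, any polytope $\Delta=-\Delta$, and any FF or EI controller for which $A$ has spectral radius at most $\rho<1$. Then
$$r_{\rm sym}\ge\frac{r_{\rm sg}}{4\kappa}.$$

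**Theorem 2.** For every $n\ge2$ and $0\le\rho<1$, there are a stable plant $\theta^c$ of order $n$ with unit static gain, and a polytope $\Delta=-\Delta$, with the following properties.

1. Each scheme contains a controller for which $A$ has spectral radius $\rho$ and $r_{\rm sg}\ge1/4$.
2. Every controller of either scheme has $r_{\rm lmi}\le24/\kappa$.

We make three remarks.

First, Theorem 1 does not depend on the number of vertices. It uses a symmetric $G$, whereas Theorem 2 allows any $G$. The symmetry imposed in [2] thus costs at most a constant in the worst-case bound.

Second, the fourth-root certificate is explicit. It is a small perturbation of a discounted Gramian, obtained from one Lyapunov equation that does not involve $\Delta$.

Third, part 2 of Theorem 2 uses only the plant equations. It remains true for linear controllers of any order, with their states appended to $x$.

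### B. Proof of Theorem 1

*The fourth-root bound.* Put $\varepsilon=(1-\rho)/(16n)$ and $\tau=1/(1-\varepsilon)$, so that $\tau\rho<1$. We first bound $h_\delta$ on the circle $|z|=\tau$ by the classical Bernstein–Walsh argument.

Let $p_1,\dots,p_m$ be the eigenvalues of $A$. The function $h_\delta$ is a polynomial of degree less than $m$ divided by $\prod_i(1-p_iz)$. Therefore
$$h_\delta(z)\prod_i\frac{1-p_iz}{z-\bar p_i}$$
is analytic for $|z|\ge1$ and vanishes at infinity. It has the modulus of $h_\delta$ on $\mathbb T$, so it is bounded by $\|h_\delta\|_\infty$ for $|z|\ge1$. For $|z|=\tau$,
$$\Big|\frac{z-\bar p_i}{1-p_iz}\Big|\le\frac{\tau-\rho}{1-\rho\tau}\le\frac{16n+1}{16n-1}.$$
The $2n$-th power of the last quantity is at most $e^{4/15}<4/3$. Hence
$$|h_\delta(z)|\le\frac4{3r_{\rm sg}}\qquad(|z|=\tau,\ \delta\in\Delta). \tag{5}$$

Now define, with means taken over $\zeta\in\mathbb T$,
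$$G_0=\sum_{k\ge0}\tau^{2k}A^ke_1e_1^T(A^T)^k=\big\langle\psi(\tau\zeta)\psi(\tau\zeta)^*\big\rangle .$$
Fix $z\in\mathbb T$ and $\xi\in\mathbb C^m$, and let $\Phi=\xi^*\mathrm{He}((I-zA)G_0)\xi$. Since $G_0=e_1e_1^T+\tau^2AG_0A^T$, identity (4) gives
$$\Phi\ge|\xi_1|^2. \tag{6}$$

We have $A\psi(\tau\zeta)=(\psi(\tau\zeta)-e_1)/(\tau\zeta)$ and $\langle\zeta^{-1}\psi(\tau\zeta)^*\rangle=0$. With $\chi(\zeta)=\psi(\tau\zeta)^*\xi$, we obtain
$$\Phi=\big\langle2(1-\tau^{-1}\mathrm{Re}\,z\bar\zeta)\,|\chi|^2\big\rangle,\qquad v_\delta^TG_0\xi=\big\langle h_\delta(\tau\zeta)\chi\big\rangle .$$
Moreover,
$$\big\langle(1-\tau^{-1}\mathrm{Re}\,z\bar\zeta)^{-1}\big\rangle=(1-\tau^{-2})^{-1/2}\le\varepsilon^{-1/2}.$$
The Cauchy–Schwarz inequality and (5) then yield
$$|v_\delta^TG_0\xi|\le\frac{4\,\varepsilon^{-1/4}}{3\sqrt2\,r_{\rm sg}}\sqrt\Phi\le\frac2{r_{\rm sg}}\Big(\frac n{1-\rho}\Big)^{1/4}\sqrt\Phi .$$
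By (6), the quadratic form of $G_0$ at $\theta^c+r\delta$ is at least
$$\Phi-2r|\xi_1|\,|v_\delta^TG_0\xi|\ge\Big(1-\frac{4r}{r_{\rm sg}}\Big(\frac n{1-\rho}\Big)^{1/4}\Big)\Phi .$$
When the bracket is positive, (6) and Lemma 2 provide a symmetric certificate.

*The square-root bound.* This part is standard. By the Kiefer–Wolfowitz theorem [14], any finite family $v_i\in\mathbb R^m$ admits a convex combination $M$ of the matrices $v_iv_i^T$ such that $v_iv_i^T\preceq mM$ for all $i$. Apply this to the vectors $v_\delta$ at the vertices of $\Delta$, and put $C=r(mM)^{1/2}$.

If $r<r_{\rm sg}/\sqrt m$, then $\|C\psi(z)\|<1$ on $\mathbb T$. The bounded real lemma gives $Z\succ0$ with
$$\|A\xi+e_1w\|_Z^2-\|\xi\|_Z^2<w^2-\|C\xi\|^2\qquad\text{for real }(\xi,w)\ne0 .$$
The right side is nonpositive for $w=rv_\delta^T\xi$. Thus $Z$ is a common Lyapunov matrix, and $G=P_\theta=Z^{-1}$ satisfies (1). Since $\sqrt m\le4\sqrt n$, the theorem follows. ∎

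### C. Proof of Theorem 2

Let $N=n-1$ and $\omega(z)=(z-\rho)/(1-\rho z)$. The centre is given by
$$a=(1-\rho z)^N,\qquad b=z(2\omega^N-1)\,a .$$
These polynomials are coprime, $\deg b=n$, and $b(1)=a(1)$. For $j=0,\dots,N-1$, let $\delta^j$ have its last $n$ entries equal to zero, and
$$\sum_{i=1}^n\delta_i^jz^{i-1}=a(z)\,\omega(z)^j .$$
Take $\Delta=\mathrm{conv}\{\pm\delta^j\}$.

For any controller, the plant rows of $\psi=zA\psi+e_1$ give $\psi_i=z^{i-1}\psi_1$ for $i\le n$, and
$$h_{\delta^j}=\omega^j\,a\psi_1,\qquad a\psi_1=1+b\,\hat u. \tag{7}$$
Here $\hat u(z)$ is the control law evaluated at $\psi(z)$.

*Part 1.* In the FF scheme take $K=0$. Then $\det(I-zA)=a$ and $a\psi_1=1$, so $r_{\rm sg}=1$. In the EI scheme take $D=a-b$ and $E=a$. Then $\det(I-zA)=a^2$ and $a\psi_1=1-b/a$, whose modulus on $\mathbb T$ is at most $4$.

*Part 2.* Let some controller be certified on $\theta^c+r\Delta$. We test Lemma 3 at zeros of $b$, where by (7) the controller has no effect. Put $\beta=2^{-1/N}$, and define $z_k$ by $\omega(z_k)=\beta e^{2\pi\mathrm ik/N}$. Then $b(z_k)=0$, and
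$$h_{\delta^j}(z_k)=\beta^je^{2\pi\mathrm ijk/N}. \tag{8}$$

The map $\omega$ sends the disc $|2z-1|\le1$ onto the disc with diameter $[-\rho,1]$. The point $\beta e^{\mathrm i\varphi}$ lies in the latter if and only if
$$(1-\rho)\beta(1-\cos\varphi)\le(1-\beta)(\beta+\rho).$$
Since $1-\beta\ge1/(2N)$, it suffices that $\varphi^2\le1/(N(1-\rho))$. So the number $J$ of distinct points $z_k$ with $|2z_k-1|\le1$ satisfies
$$J\ge\min\Big\{N,\frac1{2\pi}\sqrt{\frac N{1-\rho}}\Big\}\ge\frac{\kappa^2}9,$$
where we used $N\ge n/2$.

Summing over these $J$ points, (8) and Lemma 3 give
$$r\beta^jJ\le\Big\|\sum_ke^{-2\pi\mathrm ijk/N}X(z_k)\Big\|,\qquad j=0,\dots,N-1 .$$
Square and sum over $j$. By Parseval's identity and $\beta^j\ge1/2$, we get $r^2J^2N/4\le16NJ$. Therefore $r\le8/\sqrt J\le24/\kappa$. ∎

## V. A ceiling valid for every plant

### A. The ceiling

Theorem 2 uses a particular plant. We now show that the delay line in the state $x$ already imposes a fourth-root limit.

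Directions $\delta^1,\dots,\delta^N$ form a *delay chain* if $(\delta^j)^T\hat\phi(k)=\tilde y(k-j+1)$, where $\tilde y(k)$ is $y(k)$ plus a fixed linear combination of earlier samples of $y$ and $u$. The basic example is $\delta^j=e_j$, $j=1,\dots,n$. The points $\pm e_j$ are the vertices of the unit $\ell_1$ ball of autoregressive coefficients.

For $N\ge2$ define
$$R_N=\min_{2\le j\le N}\left(\frac{4j^2/(j-1)^2}{2t-\sum_{i=1}^t1/i}\right)^{1/4},\qquad t=N-j+1. \tag{9}$$
Clearly $R_N\ge(2/N)^{1/4}$. The choices $j=2$ and $j=\lceil\sqrt N\rceil$ show that
$$R_N\le2(N-1)^{-1/4},\qquad R_N=(2/N)^{1/4}\big(1+O(N^{-1/2})\big).$$

**Theorem 3.**

1. Let $\Delta=\mathrm{conv}\{\pm\delta^j\}$ for a delay chain of length $N\ge2$. Then $r_{\rm lmi}\le R_N$ for every centre and every controller of either scheme.
2. Let $a_{\theta^c}=1$ and $\Delta=\mathrm{conv}\{\pm e_1,\dots,\pm e_n\}$, and use the FF scheme with $K=0$. Then $r_{\rm ex}=r_{\rm sg}=1$, while both $r_{\rm sym}$ and $r_{\rm lmi}$ equal
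$$(2/n)^{1/4}\big(1+O(n^{-1/2})\big).$$
For $r\ge n^{-1/2}$ there is no common quadratic Lyapunov function.

The proof of part 1 also applies to linear controllers of any order. Part 2 shows that the constant is optimal. It also shows that the extended LMI can be better than quadratic stability, and worse than the exact margin, by unbounded factors on the same family.

### B. Consequence for the inflation parameter

**Corollary 1.** For any dataset, let $\hat\theta$ minimize $\lambda_{N_d}$ on $\Omega$. Suppose that $y_{\max}=\max_k|y(k)|>0$, and put $r=(\alpha-1)\underline\lambda/y_{\max}$. Assume that $\Omega$ contains $\hat\theta\pm re_j$ for $j\le n$. If Algorithm 2 or 3 of [2] is feasible on $\Theta(\alpha)$, then
$$(\alpha-1)\,\underline\lambda\le R_n\,y_{\max}.$$

*Proof.* We have $\lambda_{N_d}(\hat\theta\pm re_j)\le\underline\lambda+ry_{\max}=\alpha\underline\lambda$. These points therefore lie in $\Theta(\alpha)$, and Theorem 3 applies. ∎

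### C. Proof of Theorem 3

*Step 1: reduction to a diagonal slack matrix.* Let $G$ be a certificate on $\theta^c+r\Delta$, with $r>0$. Write $v_j=v_{\delta^j}$ and $T=[v_1\ \dots\ v_N]$. By the definition of a delay chain, $T$ has full column rank, $T^Te_1=e_1$, and $v_{j+1}^TA=v_j^T$.

Let $\Gamma=T^TGT$, and let $S$ be the $N\times N$ shift with $Se_j=e_{j+1}$ and $Se_N=0$. Then $T^TAGT=S\Gamma+e_1\ell^T$ for some vector $\ell$. The plant and the controller appear only through $\ell$. For $z\in\mathbb T$, condition (3) gives
$$H(z):=\mathrm{He}\big(\Gamma-zS\Gamma-ze_1\ell^T\big)\succ\pm r\,\mathrm{He}\big(ze_1e_j^T\Gamma\big).$$
If $H\succ\pm V$ with $V$ Hermitian, then $|\xi^*V\xi'|\le\|\xi\|_H\|\xi'\|_H$. Hence
$$r|\xi_1|\,|e_j^T\Gamma\xi'|\le\|\xi\|_{H(z)}\|\xi'\|_{H(z)}\qquad\text{whenever }\xi_1'=0. \tag{10}$$

Put $f_i=1/\Gamma_{ii}>0$. For real vectors $p,p'$ with $p_1'=0$, take $\xi_i=z^if_ip_i$ and $\xi_i'=z^if_ip_i'$. Averaging over $z$ removes $\ell$ and all off-diagonal entries of $\Gamma$:
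$$\langle e_j^T\Gamma\xi'\rangle=p_j',\qquad\langle\xi^*H(z)\xi\rangle=Q(p):=2\sum_{i=1}^Nf_ip_i(p_i-p_{i-1}),$$
where $p_0=0$. In particular, $Q$ is positive definite. Averaging (10) and using the Cauchy–Schwarz inequality, we get
$$r^2f_1^2p_1^2(p_j')^2\le Q(p)\,Q(p').$$
This inequality is invariant under a common rescaling of the $f_i$. We may thus normalize so that
$$\min_{p_1=1}Q(p)=f_1^2,\qquad\text{and then}\qquad\min_{p_1=0,\ p_j=1}Q(p)\ge r^2\quad(2\le j\le N). \tag{11}$$

*Step 2: two Riccati recursions.* Define
$$\mu_j=\min_{p_1=0,\ p_j=1}\sum_{i\le j}2f_ip_i(p_i-p_{i-1})\qquad(2\le j\le N),$$
$$\nu_j=-\min_{p_j=1}\sum_{i>j}2f_ip_i(p_i-p_{i-1})\qquad(1\le j\le N).$$
Since $Q$ is positive definite, the minima exist, $\mu_j>0$, and $2f_j>\nu_j$. Eliminating one variable at a time gives $\mu_2=2f_2$, $\nu_N=0$, and $\nu_j=f_{j+1}^2/(2f_{j+1}-\nu_{j+1})>0$ for $j<N$. Both sequences obey the same recursion:
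$$\mu_{j+1}=2f_{j+1}-\frac{f_{j+1}^2}{\mu_j},\qquad\nu_{j+1}=2f_{j+1}-\frac{f_{j+1}^2}{\nu_j}\le\nu_j. \tag{12}$$
Conditions (11) read $2f_1-\nu_1=f_1^2$ and $\mu_j-\nu_j\ge r^2$. The first implies $\nu_j\le\nu_1\le1$.

Let $\sigma_j=\mu_j+\nu_j$. Then $\sigma_2=4f_2-f_2^2/\nu_1\le4\nu_1\le4$. Adding the recursions (12) and maximizing over $f_{j+1}$ gives
$$\sigma_{j+1}\le\frac{4\mu_j\nu_j}{\sigma_j}=\sigma_j-\frac{(\mu_j-\nu_j)^2}{\sigma_j}\qquad(2\le j<N). \tag{13}$$

We first use (13) forward in $j$. If $\sigma_j\le2$, then $\sigma_{j+1}\le2$. Otherwise $\mu_j-\nu_j\ge\sigma_j-2>0$, and so $\sigma_{j+1}\le4-4/\sigma_j$. By induction,
$$\sigma_j\le\frac{2j}{j-1}. \tag{14}$$

We then use it backward. The numbers $s_j=\sigma_j/r^2$ satisfy $s_j\ge1$ and $s_{j+1}\le s_j-1/s_j$. Thus
$$s_j^2\ge s_{j+1}^2+2-s_j^{-2}.$$
This first gives $s_j^2\ge t=N-j+1$. Substituting that bound into the same inequality gives
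$$s_j^2\ge2t-\sum_{i=1}^t\frac1i. \tag{15}$$
Since $r^4=\sigma_j^2/s_j^2$, (14) and (15) prove part 1.

*Step 3: attainment.* In part 2 we have $Ae_j=e_{j+1}$ for $j<n$, $Ae_n=0$, and $h_{e_j}=z^{j-1}$. Hence $r_{\rm sg}=1$. The model $\theta^c+e_1$ has a pole at $1$, so $r_{\rm ex}=1$.

Define $c_n=1$ and $c_{i-1}=c_i+1/c_i$, so that $c_1^2=2n+O(\log n)$. Take
$$f_i=1+c_i,\qquad G_0=\mathrm{diag}(1/f_1,\dots,1/f_n,0,\dots,0).$$
Write $\xi_i=z^if_ip_i$ for $i\le n$, now with complex $p$. The quadratic form of $G_0$ at the centre is $\Phi=2\,\mathrm{Re}\sum_if_i\bar p_i(p_i-p_{i-1})$. Summation by parts gives
$$\Phi=f_1|p_1|^2+f_n|p_n|^2+\sum_{i=2}^n\Big[(1+c_i)|p_i-p_{i-1}|^2+\frac{|p_{i-1}|^2}{c_i}\Big].$$
Each bracket is at least
$$|p_i-p_{i-1}|^2+2|p_i-p_{i-1}||p_{i-1}|\ge\big||p_i|^2-|p_{i-1}|^2\big|.$$
Telescoping from both ends towards $j$ gives $\Phi\ge c_1|p_1|^2+2|p_j|^2$. The form at $\theta^c\pm re_j$ is therefore at least
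$$\Phi-2rf_1|p_1||p_j|\ge\big(c_1-r^2f_1^2/2\big)|p_1|^2 .$$
Since $|\xi_1|=f_1|p_1|$, Lemma 2 yields
$$r_{\rm sym}\ge\frac{\sqrt{2c_1}}{1+c_1}=(2/n)^{1/4}\big(1+O(n^{-1/2})\big),$$
which matches part 1.

Finally, suppose that $Z\succ0$ and $Z\succ A_\theta^TZA_\theta$ at all vertices. Evaluate the inequalities at $\theta^c\pm re_j$ on $e_j$ and average the two signs. This gives $Z_{jj}>Z_{j+1,j+1}+r^2Z_{11}$ for $j<n$, and $Z_{nn}>r^2Z_{11}$. Summing, we obtain $nr^2<1$. ∎

## VI. Examples

### A. Example 1: unbounded loss at order three

Let $0<\varphi<\pi/2$ and $z_0=e^{\mathrm i\varphi}\cos\varphi$. Consider the unit-gain plant and the segment
$$a=(1-z_0z)(1-\bar z_0z),\qquad b=z(z-z_0)(z-\bar z_0),\qquad\Delta=[-e_1,e_1].$$

**Proposition 1.** For every $r<\sin^2\varphi$, each scheme contains a controller that stabilizes all of $\theta^c+r\Delta$. Every controller of either scheme has $r_{\rm lmi}\le8\sin^3\varphi$.

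*Proof.* The perturbed denominators are $1-(2\cos^2\varphi+t)z+z^2\cos^2\varphi$ with $|t|\le r$. For $r<\sin^2\varphi$ all these plants are stable, so $K=0$ works in the FF scheme.

In the EI scheme take $K=0$ and a small $g>0$. The root of $(1-z)a_\theta+gb$ at $z=1$ moves to $1+gb(1)/a_\theta(1)+O(g^2)>1$. The other roots stay outside the closed unit disc. Both statements are uniform in $t$.

For the second claim, note that $|2z_0-1|=1$ and $b(z_0)=0$. As in (7), $h_{e_1}(z_0)=1/a(z_0)$. Lemma 3 gives
$$r_{\rm lmi}\le4|a(z_0)|=4|1-z_0^2|\sin^2\varphi\le8\sin^3\varphi .\qquad∎$$

The ratio between the stabilizable and the certifiable radius thus diverges as $\varphi\to0$.

### B. Example 2: no inflation parameter works

Let $n\ge11$, $0<\bar d\le0.04$ and $\Omega\supset[-1,1]^{2n}$. The true plant is a unit delay with a weak, slow echo:
$$\Pi(z)=z+\frac{\bar d}{1000}\cdot\frac{z^n}{1-0.95z}.$$
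It is stable, has order $n$ and positive static gain, and starts at rest. The inputs are independent uniform random signs. The noise samples are uniform on $[-\bar d,\bar d]$, independent of each other and of the input. Assumption 1 of [2] is thus satisfied, and the noise may be arbitrarily small.

Call $\alpha$ *valid* if $\theta^o\in\Theta(\alpha)$.

**Proposition 2.** Almost surely, the following holds for all sufficiently large $N_d$.

1. There is a least valid $\alpha$. Its FPS is stabilized by the FF controller $K=0$, and by every pure integrator $K=0$, $0<g\le1$.
2. For every valid $\alpha$, no controller of either scheme is certified on $\Theta(\alpha)$.

*Proof.* The prediction error of $\theta$ is $(a_\theta\Pi-b_\theta)u+a_\theta d$. Almost surely, every finite sign pattern of $u$ occurs together with noise values arbitrarily close to any prescribed pattern of $\pm\bar d$. Hence $\lambda_{N_d}(\theta)$ increases to
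$$\lambda(\theta)=\|a_\theta\Pi-b_\theta\|_1+\bar d\,\|a_\theta-1\|_1 .$$
By Dini's theorem, the convergence is uniform on $\Omega$. Note that $\lambda(\theta^o)=0.95\bar d$ and $\|\Pi-z\|_1=0.02\bar d$.

Since $\Pi$ is not a polynomial, $\lambda>0$ on $\Omega$. So $\underline\lambda>0$ eventually, and the least valid $\alpha$ is $\lambda_{N_d}(\theta^o)/\underline\lambda$. For large $N_d$, every $\theta$ in its FPS has $\lambda(\theta)\le0.96\bar d$. For such $\theta$ and $|z|\le1$,
$$|a_\theta|\ge0.04,\qquad|b_\theta-za_\theta|\le0.96\bar d+1.96\cdot0.02\bar d<0.04 .$$
Thus all these plants are stable. Also, $|1-(1-g)z|\ge g$, so
$$(1-z)a_\theta+gb_\theta=\big(1-(1-g)z\big)a_\theta+g(b_\theta-za_\theta)$$
has no zero in the closed unit disc. This proves part 1.

For part 2, consider the twenty models
$$a_\theta=1\mp0.9z^j,\qquad b_\theta=za_\theta,\qquad j=1,\dots,10 .$$
They satisfy
$$\lambda(\theta)\le1.9\cdot0.02\bar d+0.9\bar d=0.938\bar d .$$
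Eventually $\lambda_{N_d}(\theta^o)>0.938\bar d$, and then every valid FPS contains all twenty. These models are $\theta^c\pm0.9\,\delta^j$, where $\theta^c$ is the unit delay and the $\delta^j$ form the delay chain of $\tilde y(k)=y(k)-u(k-1)$. Taking $j=4$ in (9) gives
$$R_{10}^4\le\frac{64/9}{14-363/140}<0.63<0.9^4 .$$
Theorem 3 excludes a certificate. ∎

In this example, no rule for choosing $\alpha$, including the scenario method of [2], gives both coverage of the true plant and feasibility once the experiment is long. The least valid $\alpha$ does not tend to one. This is consistent with [3], where $\underline\lambda$ converges to the error bound of the best predictor, which need not be $\theta^o$.

## VII. Conclusions

On symmetric ARX polytopes, the certificate used in [2] loses a worst-case factor of order $\min\{n^{1/2},(n/(1-\rho))^{1/4}\}$ of the small-gain margin. For every plant, the certifiable $\ell_1$ radius in the autoregressive coefficients is at most $(1+o(1))(2/n)^{1/4}$. The constants in Theorems 1 and 2 have not been optimized.

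Going beyond these limits requires a different certificate. By (2), the quotient $\det(I-zA_\theta)/\det(I-zA)$ has positive real part on $\mathbb T$ whenever $r<r_{\rm sg}$. The central-polynomial LMI of [15] therefore retains the whole small-gain margin, at the price of fixing the nominal closed-loop polynomial in advance. It remains open whether factorizations like that of Lemma 3 determine $r_{\rm lmi}$, up to a constant, for each individual polytope.
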